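\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\DR}{\triangle R}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fr}[1]{\langle #1\rangle}

\begin{document}

\title{How Much Must a Relay Broadcast? Limits of Pricing for Distributed Power Allocation in Cooperative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the share auctions of Huang, Han, Chiang and Poor, an amplify-and-forward relay announces one price and every user works out its own relay power. We ask how long the announcement must be to bring the total rate increase within $1/N$ of its maximum, in every network whose number of users, power budget and channel parameters are at most $N$. The relay knows all channels and may also instruct $m$ users individually. If it announces a common tariff on power, however nonlinear, it needs $\Omega(N)$ bits, even when $m$ is a small multiple of $\sqrt N$. If users will follow any prescribed local rule, then $\Theta(\log^2N/\log m)$ bits are necessary and sufficient for $(23\log N)^{21}\le m\le N^{1/1000}$. The optimal scheme uses prices that are read modulo one, and rests on a new structure theorem for zero-sum-free sequences. For $m=0$, the length is between $\Omega(\log^2N/\log\log N)$ and $O(\log^3N)$.
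\end{abstract}

\section{Introduction}

A relay can raise the rates of several source-destination pairs \cite{LTW}, but its power has to be divided among them. In \cite{HHCP}, the authors do this with two share auctions, the SNR auction and the power auction, and in \cite{HHCP2} they treat several relays. These mechanisms need very little signalling. From one announced price and its own channels, each user decides when to relay and how much power to take. The power auction is efficient under low-SNR and regularity conditions, and averages $95\%$ of the optimum in two-user simulations. The obstacle to a general guarantee is that a user gains nothing until its power exceeds a threshold, so its utility is not concave.

For concave utilities, the required signalling is well understood. In \cite{CLRRW}, the authors define \emph{coordination complexity} as the number of bits that a fully informed coordinator must broadcast. They show that logarithmically many bits per coupling constraint suffice to solve separable convex programs approximately, and they review earlier linear lower bounds for other market problems. Without concavity, the Shapley--Folkman lemma \cite{Starr,AE} gives one price, a bounded number of exceptional users, and a loss comparable to one user's utility. In \cite{DX}, the duality gap is shown to vanish as the population grows, under smoothness assumptions. These results do not tell us what to announce when the remaining loss is too large. We know of no earlier scheme for nonconcave utilities whose broadcast is polylogarithmic in both the number of users and the inverse of the loss.

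We study two questions. 1) How far can the power auction be improved by replacing its linear price with a better tariff? 2) How short can the announcement be if it may take any form?

We measure the network size and the accuracy by one parameter $N$. The answer to the first question is negative. Common power tariffs need $\Omega(N)$ bits, which is within a logarithmic factor of listing the whole allocation. The answer to the second is exponentially smaller. If $m$ users can be instructed individually, with $m$ between a large power of $\log N$ and a small power of $N$, then the optimal length is $\Theta(\log^2N/\log m)$. Without instructions, we determine the length within a factor $O(\log N\log\log N)$. Both lower bounds use amplify-and-forward channels with bounded parameters. The upper bounds assume a fully informed relay and users who follow the protocol. We count only the relay's announcement, in contrast to the two-way communication studied in \cite{NS}.

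Section~\ref{sec:model} sets up the model and the objective. Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:example} works through a small example, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{System Model and Network Objective}\label{sec:model}

\subsection{System Model}

We use the amplify-and-forward model of \cite{HHCP}. One relay with total power $P$ serves users $1,\dots,I$. The \emph{channel} of user $i$ consists of its direct SNR $\Gamma_i$, its source-relay SNR $\Lambda_i$, and its relay-destination gain $G_i$, normalized by the noise level. Relay power $p$ increases its SNR by
\begin{equation}
\triangle\mathtt{SNR}_i(p)=\frac{pG_i\Lambda_i}{pG_i+\Lambda_i+1}.
\end{equation}
Cooperation takes two phases and direct transmission takes one. With bandwidth $W$, and in units of $W/(2\ln2)$, the rate increase is therefore $\DR_i(p)=\max\{h_i(p),0\}$, where
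\begin{equation}
h_i(p)=\ln\frac{1+\Gamma_i+\triangle\mathtt{SNR}_i(p)}{(1+\Gamma_i)^2}.
\end{equation}
An allocation $(p_1,\dots,p_I)$ is \emph{feasible} if $p_i\ge0$ and $\sum_ip_i\le P$. User $i$ is \emph{served} if $h_i(p_i)>0$.

\subsection{Network Objective: Efficiency with a Short Broadcast}

\begin{definition}
A network has \emph{size $N$} if $I$, $P$ and all $\Gamma_i,\Lambda_i,G_i$ are at most $N$. A feasible allocation is \emph{near-efficient} if $\sum_i\DR_i(p_i)$ is within $1/N$ of its maximum.
\end{definition}

Throughout, $N$ is a sufficiently large integer, $\log$ has base two, and implied constants are absolute. The values $N$, $I$ and $P$ are public.

\begin{definition}
In a \emph{$(B,m)$-scheme}, the relay sees all channels, broadcasts $B$ bits, and \emph{instructs} at most $m$ users of its choice by setting their powers. The power of every other user is a fixed function of its index, its channel, the public values and the broadcast. Let $B^*(N,m)$ be the least $B$ for which some $(B,m)$-scheme is near-efficient in every network of size $N$.
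\end{definition}

For $m=0$ this is the deterministic version of the model in \cite{CLRRW}. The equilibrium allocations of both auctions in \cite{HHCP} have this local form, with the price as the broadcast. Instructed users play the role of the exceptions in the Shapley--Folkman lemma.

\section{Share Auctions and General Broadcasts}\label{sec:main}

In a share auction with reserve bid $\beta>0$, user $i$ bids $b_i\ge0$ and receives
\begin{equation}\label{eq:share}
p_i=\frac{b_i}{\sum_jb_j+\beta}\,P.
\end{equation}
Whatever the others bid, a user can obtain any power in $[0,P)$. Any powers with $\sum_jp_j<P$ arise from the bids $b_i=\beta p_i/(P-\sum_jp_j)$. We can therefore describe the users' choices directly by their powers.

\subsection{Power Tariffs}

A \emph{tariff} is any function $C:[0,P)\to[0,\infty]$ with $C(0)=0$. User $i$ pays $C(p_i)$. The power auction has $C(p)=\pi p$. Entry fees, quantity discounts and finite menus are also tariffs.

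\begin{definition}
A tariff \emph{supports} an allocation \emph{with $m$ exceptions} if $p_i$ maximizes $\DR_i(p)-C(p)$ over $[0,P)$ for all but at most $m$ users.
\end{definition}

Every Nash equilibrium (NE) of (\ref{eq:share}) is supported with no exceptions. The definition lets the relay break all ties for free.

\begin{theorem}\label{thm:tariff}
There is a constant $c>0$ such that the following holds for $m\le c\sqrt N$. Consider a list of $2^B$ tariffs, which may depend on $N$, $I$ and $P$. Suppose that in every network of size $N$, some tariff on the list supports a near-efficient allocation with $m$ exceptions. Then $B\ge cN$. Moreover, there are networks of size $N$ in which no linear tariff supports such an allocation.
\end{theorem}

The reason is that efficiency can require one price per unit of power for deciding \emph{when} to relay, and a slightly lower one for deciding \emph{how much} power to take. A tariff must then have the first as its average slope and the second as its slope at most users' operating points. To do so, it has to encode where those points lie.

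\subsection{Arbitrary Broadcasts}

The next bound does not depend on any payment rule.

\begin{theorem}\label{thm:lower}
For $0\le m\le N^{1/1000}$,
\begin{equation}
B^*(N,m)=\Omega\!\left(\frac{\log^2N}{\log(m+\log N)}\right).
\end{equation}
\end{theorem}

In particular, for $m=N^{o(1)}$, no fixed number of $O(\log N)$-bit prices suffices, whether they are charged on power, on SNR or on anything else. The proof uses only that each uninstructed user can tell whether it is served.

\subsection{Modular Prices}

We now match Theorem~\ref{thm:lower} with a threshold policy. Let $n$ be odd. For $y\in\Z_n$, let $\fr{y}\in(-1/2,1/2)$ be $y/n$ reduced modulo one.

\begin{definition}
Fix an integer $K$ and \emph{modular prices} $\xi_1,\dots,\xi_k\in\Z_n$. An element $u\in\Z_n$ is \emph{positive} if $|\fr{\xi_au}|>K^{-4}$ for some $a$, and $\fr{\xi_au}>0$ for the first such $a$.
\end{definition}

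At most one of $u$ and $-u$ is positive. Call a family of sets $U_1,\dots,U_I\subseteq\Z_n$ \emph{zero-sum-free} if no nonempty selection of at most one element from each set sums to zero. Our main tool is the following.

\begin{theorem}\label{thm:structure}
Let $n\ge3$ be odd, and let $K\ge10$ be an integer with $2^K>n$. For every zero-sum-free family in $\Z_n$, there are $k\le\log n/\log K$ modular prices and a set $\mathcal E$ of at most $K^{21}$ indices such that every element of $\bigcup_{i\notin\mathcal E}U_i$ is positive.
\end{theorem}

The closest result we know is \cite[Theorem 2.2]{NV}. It concerns a zero-sum-free sequence modulo a prime $n$, with multiplicities at most $\mu$. After $O((n\mu)^{6/13}\log^2n)$ terms are deleted, one multiplier makes the remaining residues sum to less than $n$. Theorem~\ref{thm:structure} uses several multipliers in order, and allows the number of deletions to be polylogarithmic. Zakharov \cite{Zak} also combines convex separation with a split into bounded and spread directions, for zero sums in $\mathbb F_p^d$ with $d$ fixed. Our Fourier estimate follows the method of Hal\'asz \cite{Halasz}. The use of fractional parts in pricing goes back to Gomory and Baumol \cite{GB}.

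\medskip
\textbf{\underline{Modular Price Scheme}}
\begin{itemize}
\item \emph{Information}: Put $M=N^5$, $A=2N^7+1$, $n=A^3$ and $K=\lfloor m^{1/21}\rfloor$. \emph{Level} $x\in\{0,\dots,M-1\}$ stands for power $xP/M$. There is a public list of $N^7$ tie-breaking tables $\omega$, with entries $\omega_i(x)\in\{1,\dots,2N^6\}$.
\item \emph{Broadcast}: The relay names one table and announces $\lfloor\log n/\log K\rfloor$ modular prices.
\item \emph{Requests}: User $i$ computes $\rho_i(x)=\lfloor N^3\DR_i(xP/M)\rfloor$ and the codes
\begin{equation}
c_i(x)=x+A\rho_i(x)+A^2\omega_i(x).
\end{equation}
It requests the level $x$ for which $c_i(x)-c_i(y)$ is positive for all $y\ne x$, or level $0$ if there is none.
\item \emph{Allocation}: The relay overrides at most $m$ requests and grants the rest.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $(23\log N)^{21}\le m\le N$. With a suitable public list, the relay can make the modular price scheme near-efficient in every network of size $N$, using $O(\log^2N/\log m)$ bits. Hence, for $(23\log N)^{21}\le m\le N^{1/1000}$,
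\begin{equation}
B^*(N,m)=\Theta\!\left(\frac{\log^2N}{\log m}\right).
\end{equation}
\end{theorem}

Apart from tie-breaking, each modular price is a linear charge on power and rate, read modulo one. A constant number of them suffices when $m$ is a fixed power of $N$. No low-SNR or regularity condition is needed. In fact, the proof of the upper bound applies to all $N$-Lipschitz utilities with values in $[0,N]$.

\subsection{Broadcasts without Individual Instructions}

The instructions can be removed if the broadcast is somewhat longer.

\begin{theorem}\label{thm:panel}
For networks of size $N$ with $I$ users, there is a near-efficient $(B,0)$-scheme with $B=O(\log^2N\log(2I))$. In particular, $B^*(N,0)=O(\log^3N)$.
\end{theorem}

Here the relay publishes the channels and powers of a few small panels of users. Each user guesses its own power from each panel and takes a majority vote. The proof adapts the halving algorithm \cite{Littlestone} and the majority-vote method of sample compression \cite{MY,AHHM}. These apply because a group's total power determines its efficient internal split.

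\section{Numerical Example}\label{sec:example}

Appendix~\ref{app:test} gives, for each $t\in[1,2]$, a channel with $\DR(p)\le p/6$ and equality only at $p=0$ and $p=t$. Take six such users, with
\[
100\,t_i=106,\ 111,\ 127,\ 139,\ 169,\ 181,
\]
and let $P=4.02$. These integers alternate between $+1$ and $-1$ modulo $7$, and $402\equiv3$. So only the demands of users $1$, $3$ and $5$ add up to $P$. Serving them is the unique efficient allocation, with rate increase $0.67$.

In the power auction, nobody uses the relay if $\pi>1/6$. If $\pi<1/6$, every user wants at least $t_i$, and there is no NE. At $\pi=1/6$ all users are indifferent, and the price does not say who should enter. A cutoff on demand also fails, since served and unserved users alternate. One modular rule succeeds: take power $t_i$ exactly when $\fr{100\,t_i}>0$, with $n=7$. The networks behind Theorem~\ref{thm:lower} hide a nested sequence of random rules of this kind.

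\section{Conclusions}\label{sec:concl}

We have bounded the broadcast needed to bring a relay network of size $N$ within $1/N$ of efficiency. Common power tariffs need $\Omega(N)$ bits, while prescribed local rules need only polylogarithmically many. Modular prices are optimal up to a constant factor for the range of $m$ in Theorem~\ref{thm:upper}. The results are asymptotic and their constants are large. We do not claim that the two schemes are incentive compatible. For $m=0$, the gap between $\log^2N/\log\log N$ and $\log^3N$ remains open.

\appendices

\section{A Family of Test Channels}\label{app:test}

For $z\ge-2$, let
\[
D(z)=\frac z6-\ln\frac{2(z+3)}{z+6}.
\]
Then $D(0)=D'(0)=0$. The function $D''(z)=(z+3)^{-2}-(z+6)^{-2}$ is decreasing, lies in $(0,1)$, and exceeds $1/50$ at $z=2$. Hence
\begin{equation}\label{eq:D}
|D'(z)|\le|z|,\qquad D(z)\ge\min\{z^2,4\}/100.
\end{equation}

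\begin{lemma}
For $t\in[1,2]$ and $s\in[0,1/20]$, there is a channel with $\Gamma,\Lambda,G\in(0,5]$ and $h(p)=p/6+s-D(p-t)$.
\end{lemma}

\begin{IEEEproof}
Take
\[
\Gamma=e^{D(-t)-s}-1,\quad \Lambda=\frac{3(1+\Gamma)}{3-t},\quad G=\frac{\Lambda+1}{6-t}.
\]
The bounds follow from $0.056<D(-t)<0.36$. Substitution gives
\[
1+\Gamma+\triangle\mathtt{SNR}(p)=(1+\Gamma+\Lambda)\frac{p+3-t}{p+6-t}.
\]
So $h(p)$ and $p/6+s-D(p-t)$ differ by a constant. At $p=0$ both equal $-\ln(1+\Gamma)$.
\end{IEEEproof}

We call this a user of \emph{type} $(t,s)$. Consider a feasible allocation among such users, with served set $S$. Write $z_i=p_i-t_i$ and $\delta=P-\sum_{i\in S}p_i\ge0$. The total rate increase is
\begin{equation}\label{eq:total}
\frac P6+\sum_{i\in S}s_i-\frac\delta6-\sum_{i\in S}D(z_i).
\end{equation}
Other symbols introduced in the following appendices are local to each of them.

\section{Proof of Theorem~\ref{thm:tariff}}

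Put $\eta=10^{-14}$, $n=\lfloor\eta N\rfloor$ and $\gamma=1/(1200n)$. For small $c$ we have $m\le\sqrt{\eta n}$. Take $P=I=4n$, with the following users:
\begin{itemize}
\item $n$ \emph{small} users of type $(1,2\gamma)$;
\item $n$ \emph{large} users of type $(2,3\gamma)$;
\item for $j=1,\dots,n$, a \emph{probe} of type $(t_j,1/20)$ and a \emph{mirror} of type $(3-t_j,1/20)$.
\end{itemize}
The $t_j$ are independent, and $t_j$ is uniform on $[1+\frac{j-1}n,1+\frac jn)$. Say that a tariff \emph{succeeds} if it supports a near-efficient allocation with $m$ exceptions. We show that any fixed tariff succeeds with probability at most $e^{-n/32000}$. A union bound then gives $B=\Omega(N)$.

\emph{Step 1: Near-efficient allocations.} Giving each user that is not large its power $t$ uses exactly $P$. Compare a near-efficient allocation with this one. Suppose that it serves $y$ large users, and leaves unserved $x$ small users and $w$ probes or mirrors. Let $\Sigma=\sum_{i\in S}D(z_i)$. By (\ref{eq:total}),
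\begin{equation}\label{eq:loss}
2\gamma x-3\gamma y+w/20+\Sigma\le1/N\le\eta/n.
\end{equation}
Let $u=2y-x-2w$. Then $\sum_{i\in S}t_i\ge P+u$, so $\sum_{i\in S}z_i\le-u$. If $u\ge1$, apply (\ref{eq:D}) and Cauchy--Schwarz to the negative $z_i$, which are all at least $-2$. This gives $\Sigma\ge u^2/(400n)\ge3\gamma u$. The bound $\Sigma\ge3\gamma u$ is trivial for $u\le0$. Substituting $2y=u+x+2w$ in (\ref{eq:loss}) yields
\[
\gamma x/2+w/25+\Sigma/2\le\eta/n<\gamma/2.
\]
Thus $x=w=0$ and $u\le0$, so $y=0$. The served users are exactly those that are not large, and by (\ref{eq:D}),
\begin{equation}\label{eq:z}
\sum_{i\in S}z_i^2\le200\eta/n.
\end{equation}

\emph{Step 2: The payoff function.} Fix a tariff $C$. For $t\in[1,2]$, let
\[
\Phi(t)=\sup_{0\le p<P}\{p/6-D(p-t)-C(p)\}.
\]
This function is finite and Lipschitz. Since $D''\le1$, the function $\Phi(t)+t^2/2$ is convex. So $\Phi$ has a right derivative $-\psi(t)$ on $[1,2)$, and $\psi(t)-t$ is nonincreasing. Let $X=\{t\in[1,2):\psi(t)>\gamma/4\}$. This set depends only on $C$.

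Suppose that $C$ succeeds in some realization, and call the users that are not exceptions \emph{regular}. A regular served user of type $(t,s)$ attains the supremum in $\Phi(t)$. Its payoff is $s+\Phi(t)$, which must be nonnegative. Holding its power fixed while $t$ increases shows that, if $t<2$,
\begin{equation}\label{eq:psi}
\psi(t)\le-D'(z)\le|z|.
\end{equation}
A regular unserved user has payoff at most zero, so its type satisfies $s+\Phi(t)\le0$. Since $m<n$, some small user and some large user are regular. Hence
\begin{equation}\label{eq:int}
\int_1^2\psi(t)\,dt=\Phi(1)-\Phi(2)\ge\gamma.
\end{equation}

\emph{Step 3: The set $X$ is large.} Cut $[1,2)$ at the positions $t_j$ of the regular probes. Each of the at most $2n$ pieces starts at the position of a regular served user, namely a small user for the first piece and a probe for the others. If that user has deviation $z$ and the piece has length $g$, then $\psi\le|z|+g$ on the piece.

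A piece containing $r$ exceptional probes has length at most $(r+2)/n$. The pieces with $r\ge1$ thus have total length at most $3m/n$. Their contribution to (\ref{eq:int}) is at most
\[
\frac{3m}n\left(\sqrt{200\eta/n}+\frac{3m}n\right)\le\frac{52\eta}n.
\]
The other pieces have length at most $2/n$. By (\ref{eq:z}) and Cauchy--Schwarz, their values of $|z|$ sum to at most $20\sqrt\eta$. Their parts inside $X$ therefore contribute at most $(40\sqrt\eta+2|X|)/n$, where $|X|$ is Lebesgue measure. Their parts outside $X$ contribute at most $\gamma/4$. So (\ref{eq:int}) gives
\[
1/1600\le52\eta+40\sqrt\eta+2|X|,
\]
and $|X|\ge1/4000$.

\emph{Step 4: Few probes may lie in $X$.} By (\ref{eq:z}) and (\ref{eq:psi}), whenever $C$ succeeds, the number of probes in $X$ is at most
\[
m+\frac{200\eta/n}{(\gamma/4)^2}\le\frac n{8000}.
\]
This number is a sum of independent indicators with total mean $n|X|\ge n/4000$. The Chernoff bound gives the claimed probability.

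Finally, suppose that $C(p)=\pi p$ succeeds. A regular small user has $|z|<1$ and $D'(z)=1/6-\pi$. By concavity, $p=t+z$ attains $\Phi(t)$ for every $t$, so $\psi$ is constant. By (\ref{eq:int}), $X=[1,2)$, which contains all $n$ probes. This contradicts Step 4. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}

Let $L=\log N$. Choose a prime $q$ with $40(m+L)\le q\le80(m+L)$, and put $d=\lfloor L/(20\log q)\rfloor$. Then $d\ge40$ and $q^{20d}\le N$. There are $d$ groups of $q-1$ users, so $I<q^2$.

\emph{Step 1: A random network.} Start with $H_d=\mathbb F_q^d$. For $r=d,d-1,\dots,1$, choose a uniformly random nonzero linear form $\lambda_r$ on $H_r$, and let $H_{r-1}$ be its kernel. Each user $i$ in group $r$ independently draws a uniform $u_i\in H_r$ with $\lambda_r(u_i)=1$, and a uniform sign $\sigma_i$.

No nonempty subfamily of the $u_i$ sums to zero. Indeed, if $r$ is the largest group that it meets, then $\lambda_r$ maps its sum to an integer between $1$ and $q-1$.

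Write $a_i=\sigma_iu_i$ with coordinates $a_{i,1},\dots,a_{i,d}\in\{0,\dots,q-1\}$. Give user $i$ the type $(t_i,0)$, where
\[
t_i=1+\sum_{j=1}^da_{i,j}\,q^{-3j}.
\]
Let $S^*=\{i:\sigma_i=1\}$ and $P=\sum_{i\in S^*}t_i$. The network has size $N$, and $P$ takes at most $q^{3d+3}$ values.

\emph{Step 2: The served set is forced.} By (\ref{eq:total}), the optimum is $P/6$. In a near-efficient allocation we therefore have $\delta\le6/N$ and, by (\ref{eq:D}), $|z_i|\le10/\sqrt N$ for $i\in S$. Thus
\[
\Big|P-\sum_{i\in S}t_i\Big|\le16q^2/\sqrt N<q^{-3d}.
\]
Both terms are multiples of $q^{-3d}$, so they are equal. The fractional digits add without carries in base $q^3$. Hence $\sum_{i\in S}a_i=\sum_{i\in S^*}a_i$ in $\mathbb F_q^d$. This says that the $u_i$ sum to zero over the symmetric difference of $S$ and $S^*$. So $S=S^*$.

\emph{Step 3: One broadcast rarely works.} Fix a possible value of $P$ and a broadcast string, without conditioning the random network on them. They define functions $\phi_i:\mathbb F_q^d\to\{\pm1\}$, where $\phi_i(a)=1$ if the local rule serves user $i$ when its vector is $a$. Say that $i$ \emph{errs} if $\phi_i(a_i)\ne\sigma_i$.

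Condition on all choices made before $\lambda_r$, and consider group $r$. Let $f(u)$ be the average of $(\phi_i(u)-\phi_i(-u))/2$ over this group. Then $f$ is odd and $|f|\le1$. Given $\lambda_r=\lambda$, the errors in the group are independent. Their expected number is $(q-1)(1-\mu(\lambda))/2$, where
\[
\mu(\lambda)=q^{1-r}\sum_{u\in H_r:\,\lambda(u)=1}f(u).
\]
The number of forms with $\lambda(u)=\lambda(u')=1$ is $q^{r-1}$ if $u=u'\ne0$. It is $q^{r-2}$ if $u,u'$ are linearly independent, and zero otherwise. In $\sum_\lambda\mu(\lambda)^2$, the independent pairs cancel under $u'\mapsto-u'$. Hence
\[
\E\,\mu(\lambda_r)^2=\frac{q^{2-2r}q^{r-1}}{q^r-1}\sum_{u\in H_r\setminus\{0\}}f(u)^2\le q^{1-r}.
\]
So $\mu(\lambda_r)>1/2$ has probability at most $4q^{1-r}$. Otherwise, at least $(q-1)/4$ errors are expected. Since $m\le(q-1)/8$, Hoeffding's inequality then bounds the probability of at most $m$ errors by $e^{-(q-1)/32}\le q^{-d}$.

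Group $r$ thus has at most $m$ errors with conditional probability at most $5q^{1-r}\le q^{2-r}$. Multiplying over $r$, the whole network has at most $m$ errors with probability at most $q^{d-d(d-1)/2}$.

By Step 2, in every realization some value of $P$ and some string give at most $m$ errors. Therefore $2^Bq^{3d+3}q^{d-d(d-1)/2}\ge1$, and $B\ge\frac14d^2\log q=\Omega(L^2/\log q)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:structure}}

A sequence in $\Z_n$ is \emph{dissociated} if no nontrivial combination with coefficients in $\{0,\pm1\}$ vanishes. Its subset sums are then distinct, so it has fewer than $K$ terms. We use $|\fr{y\pm y'}|\le|\fr y|+|\fr{y'}|$ throughout. Note that $0\notin U_i$.

Put $J=2K^{16}$, and refer to the indices as users. We work in rounds. A completed round moves some users to $\mathcal E$, produces one price, and deletes some elements from the remaining sets. A user is \emph{active} if it is not in $\mathcal E$ and its current set is nonempty. Let $U$ be the union of the current sets of the active users. Call $\xi\in\Z_n$ \emph{flat} if $|\fr{\xi u}|\le K^{-5}$ for all $u\in U$. An active user \emph{sees} $\xi$ if $|\fr{\xi u}|>K^{-6}$ for some $u$ in its set. Steps 1--5 describe one round.

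\emph{Step 1: Cleaning.} While some non-flat $\xi$ is seen by at most $JK$ users, move these users to $\mathcal E$ and update $U$.

This happens fewer than $K$ times. Otherwise, we obtain $\zeta_1,\dots,\zeta_K$ and $v_1,\dots,v_K$ with $|\fr{\zeta_av_a}|>K^{-5}$, and $|\fr{\zeta_av_b}|\le K^{-6}$ for $b>a$. Take a nontrivial $\{0,\pm1\}$-combination of the $v_b$, with first nonzero coefficient at $a$. Its product with $\zeta_a$ is nonzero. So $v_1,\dots,v_K$ would be dissociated, which is impossible.

If at most $JK$ active users remain, move them to $\mathcal E$ and end the whole process. Otherwise, keep $U$ fixed until the deletions at the end of Step 5.

\emph{Step 2: Reference users.} For $j=1,\dots,J$, choose a maximal dissociated subset $T_j$ of the union of the sets of the active users not yet marked. Assign each element of $T_j$ to an unmarked active user that holds it, and then mark these users. Fewer than $JK$ users are marked in all, so every $T_j$ is nonempty. Call the unmarked active users \emph{free}.

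By maximality, each element held by a free user is a $\{0,\pm1\}$-combination of each $T_j$. After Step 1, every non-flat $\xi$ is seen by a free user. Hence
\begin{equation}\label{eq:witness}
\xi\text{ not flat}\ \Longrightarrow\ \max_{v\in T_j}|\fr{\xi v}|>K^{-7}\text{ for all }j.
\end{equation}

A \emph{lottery} is a family of independent random variables $Y_i$, one for each active user, of the following form. A marked user takes each element assigned to it with probability $1/(2K)$, and $0$ otherwise. A free user has any distribution on its current set together with $0$, subject to $\Pr[Y_i=0]\ge1/2$. Marked users satisfy this inequality too.

\emph{Step 3: Every lottery has a drift.} We claim that no lottery satisfies
\begin{equation}\label{eq:balanced}
\sum_i\E\fr{\xi Y_i}=0\quad\text{for all flat }\xi.
\end{equation}
Suppose that one does. Write $\mathrm j=\sqrt{-1}$ and
\[
\varphi_i(\xi)=\E\,e^{2\pi\mathrm j\fr{\xi Y_i}},\qquad Q_i(\xi)=\E\big[\fr{\xi Y_i}^2\big].
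\]
Let $\varphi=\prod_i\varphi_i$ and $Q=\sum_iQ_i$. Expand $1-|\varphi_i|^2$ using two independent copies of $Y_i$, and keep only the outcomes in which exactly one copy is zero. Since $1-\cos2\pi\theta\ge8\theta^2$ for $|\theta|\le1/2$,
\[
1-|\varphi_i|^2\ge2\Pr[Y_i=0]\,\E\big[1-\cos2\pi\fr{\xi Y_i}\big]\ge8Q_i.
\]
Thus $|\varphi|\le e^{-4Q}$. If $Q(\xi)\ge K$, this gives $|\varphi(\xi)|\le n^{-4}$.

Now let $Q(\xi)<K$. Then $\xi$ is flat, since otherwise (\ref{eq:witness}) gives $Q(\xi)\ge JK^{-14}/(2K)=K$. Put $Z_i=2\pi(\fr{\xi Y_i}-\E\fr{\xi Y_i})$. By (\ref{eq:balanced}), $\varphi(\xi)=\prod_i\E\,e^{\mathrm jZ_i}$. We have $\E Z_i=0$, $|Z_i|\le4\pi K^{-5}$ and $\E Z_i^2\le4\pi^2Q_i$. Therefore $\E\cos Z_i\ge1/2$ and
\[
|\E\sin Z_i|\le\E|Z_i|^3/6\le83K^{-5}Q_i.
\]
The absolute arguments of the factors add up to at most $166K^{-5}Q<\pi/2$. So $\operatorname{Re}\varphi(\xi)\ge0$.

Since $\varphi(0)=1$, Fourier inversion gives
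\[
\Pr\Big[\sum_iY_i=0\Big]=\frac1n\sum_\xi\varphi(\xi)\ge\frac{1-n^{-3}}n\ge\frac1{2n}.
\]
But the family is zero-sum-free, so the sum vanishes only if every $Y_i$ does. This has probability at most $e^{-J/(2K)}=e^{-K^{15}}<1/(2n)$. The contradiction proves the claim.

\emph{Step 4: A common direction.} Let $V$ be the real span of the functions $u\mapsto\fr{\xi u}$ on $U\cup\{0\}$, over all flat $\xi$. Each lottery defines a linear functional $f\mapsto\sum_i\E f(Y_i)$ on $V$. These functionals form a nonempty compact convex set, which by Step 3 does not contain zero. By separation, some $f\in V$ satisfies $\sum_i\E f(Y_i)>0$ for every lottery. Scale it so that $\max|f|=1/(4K)$.

Call a free user \emph{bad} if it holds some $u$ with $f(u)<-K^{-4}/2$. Consider the lottery in which each bad user takes such a $u$ with probability $1/2$, and free users take $0$ in all other cases. The marked users contribute at most $J/(8K)$ to the sum. Each bad user contributes less than $-K^{-4}/4$. So there are fewer than $JK^3/2$ bad users.

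\emph{Step 5: Rounding to one price.} Choose flat $\zeta_1,\dots,\zeta_r$ whose functions form a basis of $V$. We first show that $r<K$. Otherwise, take a nontrivial $\{0,\pm1\}$-combination of the first $K$ functions. It is nonzero and bounded by $K^{-4}$, so it takes a non-integer value. The same combination of $\zeta_1,\dots,\zeta_K$ is then nonzero in $\Z_n$. These $K$ elements would be dissociated, which is impossible.

Expand $f$ in this basis and round each coefficient to a nearest integer. The resulting function $g$ satisfies $|g-f|\le K^{-4}/2$, so $|g|<1/2$. Hence $g(u)=\fr{\xi u}$ on $U$, where $\xi$ is the corresponding integer combination of the $\zeta_j$. This $\xi$ is the price of the round. Record a \emph{witness} $w\in U$ at which $|f|$ is largest. It satisfies
\begin{equation}\label{eq:big}
1/(5K)\le|\fr{\xi w}|\le1/(3K).
\end{equation}

Move the marked and bad users to $\mathcal E$. Every element held by a remaining user has $\fr{\xi u}\ge-K^{-4}$. Delete the elements with $\fr{\xi u}>K^{-4}$. Those left have $|\fr{\xi u}|\le K^{-4}$. An element deleted now survived all earlier rounds, so it is positive.

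\emph{Step 6: Counting the rounds.} Suppose that $k\le K$ rounds have been completed, with prices $\xi_a$ and witnesses $w_a$. For $b>a$ we have $|\fr{\xi_aw_b}|\le K^{-4}$. Let $d_1,\dots,d_k$ be integers with $|d_b|<K$, not all zero, and let $d_a$ be the first nonzero one. By (\ref{eq:big}), $|d_a\fr{\xi_aw_a}|$ lies in $[1/(5K),1/3]$, while
\[
\Big|\sum_{b>a}d_b\fr{\xi_aw_b}\Big|\le K^{-2}<1/(5K).
\]
So $\sum_bd_b\fr{\xi_aw_b}$ is not an integer, and $\sum_bd_bw_b\ne0$ in $\Z_n$. It follows that the combinations of the witnesses with coefficients in $\{0,\dots,K-1\}$ are distinct. Hence $K^k\le n$.

In particular $k<K$, so the process ends after at most $\log n/\log K$ completed rounds. At that point all elements of the users outside $\mathcal E$ have been deleted, and so are positive. At most $K$ rounds were begun. Each moved at most $JK^2+JK+JK^3/2\le JK^3$ users. Thus $|\mathcal E|\le JK^4\le K^{21}$. \hfill$\blacksquare$

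\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Assume $P>0$, as the other case is trivial. Each $\DR_i$ is $N$-Lipschitz, with values in $[0,N]$. Call a level vector \emph{admissible} if $\sum_ix_i\le M-1$. Replacing efficient powers $p_i$ by the levels $\lfloor(M-1)p_i/P\rfloor$ gives an admissible vector. Each power changes by at most $2P/M$, so the total loss is at most $2N^{-2}$.

Let $\mathcal F$ be the set of admissible vectors that maximize $\sum_i\rho_i(x_i)$. Rounding the rates costs at most another $N^{-2}$, so every member of $\mathcal F$ is near-efficient.

We use the isolation lemma \cite{MVV}. It states that if $r$ elements receive independent uniform weights in $\{1,\dots,2r\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$. Apply it to the $N^6$ pairs $(i,x)$, viewing each member of $\mathcal F$ as a set of pairs. A list of $N^7$ independent random tables fails to isolate a member of $\mathcal F$ with probability at most $2^{-N^7}$. The family $\mathcal F$ is determined by $I$ and the integers $\rho_i(x)$, so there are at most $N(N^4+1)^{N^6}<2^{N^7}$ such families. Hence one list works for all networks. Fix it.

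The relay names a table for which $\mathcal F$ has a unique lightest member $x^*$. For any level vector $x$, the three totals $\sum_ix_i$, $\sum_i\rho_i(x_i)$ and $\sum_i\omega_i(x_i)$ are less than $A$. They are therefore determined by $\sum_ic_i(x_i)$ modulo $n=A^3$. A vector with the same code sum as $x^*$ is thus admissible, lies in $\mathcal F$, and has the same weight. So it equals $x^*$. This means that the sets
\[
U_i=\{c_i(x_i^*)-c_i(y):y\ne x_i^*\}\subseteq\Z_n
\]
form a zero-sum-free family.

We have $n\le N^{22}$ and $K>22\log N$, so Theorem~\ref{thm:structure} applies. The relay announces the resulting prices, padded with zeros, and instructs the at most $K^{21}\le m$ users of $\mathcal E$ to take their levels in $x^*$. For any other user, $x_i^*$ passes the request test. No other level does, since $u$ and $-u$ cannot both be positive. The allocation is therefore $x^*$.

The broadcast has at most
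\[
\frac{\log n}{\log K}\lceil\log n\rceil+\lceil7\log N\rceil=O\!\left(\frac{\log^2N}{\log m}\right)
\]
bits. Theorem~\ref{thm:lower} gives the matching lower bound. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:panel}}

Round all channel parameters down to multiples of $N^{-5}$. The partial derivatives of $h_i$ in $\Gamma_i$, $\Lambda_i$ and $G_i$ are bounded in absolute value by $2$, $1$ and $P$. So each rate increase changes by at most $(N+3)N^{-5}$. Let $x^*$ be the lexicographically first optimal admissible level vector for the rounded channels. By the first paragraph of Appendix~\ref{app:upper}, its loss is at most $2N^{-2}+2(N+3)N^{-4}\le1/N$.

For a nonempty set $R$ of users and a total $X\in\{0,\dots,M-1\}$, let $x^{R,X}$ be the lexicographically first optimal split of exactly $X$ levels among $R$. It depends only on $X$, the public values, and the indices and rounded channels in $R$. The restriction of $x^*$ to $R$ equals $x^{R,X}$ for $X=\sum_{i\in R}x_i^*$. Otherwise, substituting that split would improve $x^*$ in value or in lexicographic order.

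For $i\in R$, define a guess $g(R,i)$ as follows. Keep the totals $X$ for which $x^{R,X}$ agrees with $x^*$ at all $j\in R$ with $j<i$. Among them, take the most frequent value of $x_i^{R,X}$, with ties going to the smallest. As $i$ runs through $R$, each wrong guess discards at least half of the remaining totals, and the true total is never discarded. So at most $\log M$ members of $R$ have a wrong guess.

A \emph{panel} is a set $T$ of at most $r=\lceil3\log M\rceil$ users, published with their indices, rounded channels and levels $x_j^*$. It takes $O(\log^2N)$ bits. A member reads its level from the panel. Any other user $i$ computes $g(T\cup\{i\},i)$, for which it has all the data.

Take any distribution on the users, and draw $r+1$ independent samples. Test one sample against the panel formed by the others. It can be wrong only if it occurs once and has a wrong guess in the set of all samples. This holds for at most $\log M$ of the positions. By symmetry, the last sample is wrong with probability at most $\log M/(r+1)\le1/3$.

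By the minimax theorem, there is then a distribution on panels under which every user is right with probability at least $2/3$. Draw $\ell=\lceil18\ln(2I)\rceil$ panels from it independently. By Hoeffding's inequality, a given user lacks a strict majority of right answers with probability at most $e^{-\ell/18}\le1/(2I)$. So some choice of $\ell$ panels gives every user a strict majority for $x_i^*$. The relay broadcasts these panels, using $O(\log^2N\log(2I))$ bits. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{LTW} J. N. Laneman, D. N. C. Tse, and G. W. Wornell, ``Cooperative diversity in wireless networks: Efficient protocols and outage behavior,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{HHCP} J. Huang, Z. Han, M. Chiang, and H. V. Poor, ``Auction-based distributed resource allocation for cooperation transmission in wireless networks,'' in \emph{Proc. IEEE GLOBECOM}, 2007, arXiv:0708.0648.

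\bibitem{HHCP2} J. Huang, Z. Han, M. Chiang, and H. V. Poor, ``Auction-based resource allocation for multi-relay asynchronous cooperative networks,'' arXiv:0801.3097, 2008.

\bibitem{CLRRW} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, ``Coordination complexity: Small information coordinating large populations,'' in \emph{Proc. ITCS}, 2016, arXiv:1508.03735.

\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol.~37, 1969.

\bibitem{AE} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, 1976.

\bibitem{DX} S. S. Dey and J. Xu, ``Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley--Folkman perspective,'' arXiv:2601.19003, 2026.

\bibitem{NS} N. Nisan and I. Segal, ``The communication requirements of efficient allocations and supporting prices,'' \emph{J. Econ. Theory}, vol.~129, 2006.

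\bibitem{NV} H. H. Nguyen and V. H. Vu, ``Classification theorems for sumsets modulo a prime,'' arXiv:0811.1310, 2008.

\bibitem{Zak} D. Zakharov, ``Convex geometry and the Erd\H{o}s--Ginzburg--Ziv problem,'' arXiv:2002.09892.

\bibitem{Halasz} G. Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol.~8, 1977.

\bibitem{GB} R. E. Gomory and W. J. Baumol, ``Integer programming and pricing,'' \emph{Econometrica}, vol.~28, 1960.

\bibitem{Littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.

\bibitem{MY} S. Moran and A. Yehudayoff, ``Sample compression schemes for VC classes,'' \emph{J. ACM}, vol.~63, 2016.

\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, and S. Moran, ``A theory of PAC learnability of partial concept classes,'' in \emph{Proc. IEEE FOCS}, 2021.

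\bibitem{MVV} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.

\end{thebibliography}

\end{document}
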